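# Quantized Free Lunches: A Trichotomy for Measure-Preserving Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

No Free Lunch says that complete symmetry leaves a search algorithm nothing to exploit. This paper determines how much can be gained when symmetry is partial. The search space is an atomless standard probability space with an ergodic group of measure-preserving symmetries, and functions take finitely many values. Algorithms are stochastic and respect the symmetries, which for amenable groups is no loss on symmetric problem classes. The *gain* is the supremum, over functions and algorithms, of the probability of sampling an optimum within $n$ evaluations divided by the measure of the optimal set. We prove that the gain grows like $n^r$ for an integer $r$, or grows exponentially, or is infinite already at $n=4$. In the first case, hill climbing with mutation alone attains the gain up to a constant factor on suitable functions. In the second, mutation alone yields only polynomial gain.

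**Keywords**

Black Box Search, No Free Lunch, Unbiased Algorithms, Joinings

## 1 Introduction

We ask how large a free lunch a given symmetry permits. The No Free Lunch theorem (NFL) of Wolpert and Macready (1997) says that no non-repeating search algorithm beats another on average over all functions between two finite sets. Schumacher et al. (2001) showed that the sets of functions with this property, for all performance measures, are those closed under permutation. Rowe et al. (2009) extended that characterization to arbitrary domains and argued that NFL is at bottom about symmetry. Their theorems concern deterministic algorithms and the group of all permutations. They leave open what stochastic algorithms can gain when only part of the symmetry is present.

For continuous domains, discussion has centered on whether NFL holds at all. Auger and Teytaud (2010) and Alabert et al. (2015) find that it fails for measurable random functions, under mild hypotheses and apart from degenerate cases. Vose (2015) attributes this to the demand for measurability. We keep measurability and let the symmetry group vary. The algorithms which respect a group are the *unbiased* algorithms, in the spirit of Lehre and Witt (2012) and Rowe and Vose (2011).

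Blind search needs about $1/p$ evaluations to hit a set of measure $p$. We show that for every ergodic measure-preserving group on an atomless standard probability space, unbiased search on finite-valued functions behaves in one of three ways.

1. The most favorable functions take $\Theta(p^{-1/r})$ evaluations, for an integer $r\ge1$, and mutation suffices to achieve this.
2. The most favorable functions take $\Theta(\log(1/p))$ evaluations, while mutation alone needs a power of $1/p$.
3. Four evaluations can succeed arbitrarily many times more often than four blind samples.

In particular, a group that permits more than a constant factor over blind search permits at least a quadratic gain. No group permits growth strictly between polynomial and exponential.

The proof uses basic facts about joinings, for which Glasner (2003) is a reference, and is otherwise self-contained. One consequence is that an action with finitely many ergodic self-joinings of order four has finitely many of every order. The closest earlier results of that kind are due to King (1992), who proved that minimal self-joinings of order four imply minimal self-joinings of all orders, and to Cherlin and Hrushovski (2003), who used the classification of finite simple groups to describe finite permutation groups with few orbits on 4-tuples.

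Several ideas are borrowed. Our Independence Theorem is a local version of a theorem of Jahel and Tsankov (2022, Theorem 3.4), which rests on Tsankov (2012) and assumes finitely many orbits on tuples of every length. The method of weak closures and projections appears in Ben Yaacov et al. (2018) and Chevalier and Hrushovski (2021). Exchange and the division into free and non-free geometries come from stability theory (Cherlin et al., 1985). Guessing games are a familiar tool in black-box complexity (Doerr et al., 2016). Bhaskar (2021) proves a polynomial-or-exponential dichotomy, with integer exponent, for adaptive yes/no questions about a fixed set system. In our game the number of possible answers grows during play and is not known in advance to be finite.

Section 2 defines the model. Section 3 proves three preliminary theorems on which the rest depends. The Guessing Theorem identifies the gain with the value of a combinatorial game, the Independence Theorem locates the information that samples carry, and the Counting Theorem bounds it. Section 4 proves matching upper and lower bounds and combines them in the Trichotomy Theorem. The reader should keep in mind that these results describe the *largest* lunch a symmetry permits; a particular function may offer much less. The final section gives examples and open questions.

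## 2 Basic Definitions and Notation

Let $(\mathcal X,\mu)$ be an atomless standard probability space, such as a cube with its volume. Let $G$ be a group of measure-preserving transformations which is *ergodic*: every set invariant modulo null sets has measure 0 or 1. These are fixed throughout, and constants in asymptotic notation may depend on them.

A *function* is a measurable $f:\mathcal X\to\mathcal Y$, where $\mathcal Y$ is a finite set of reals, each taken on a set of positive measure. The set $\mathcal Y$ may vary with $f$. Let $S_f$ be the set where $f$ is largest, and let $p(f)=\mu(S_f)$.

**Definition:** A *search algorithm* $\mathcal A$ with budget $n$ is a family of jointly distributed random elements $x_h$ of $\mathcal X$, indexed by the sequences $h$ of fewer than $n$ values. Each has law absolutely continuous with respect to $\mu$. Having seen the values $h$, the algorithm evaluates $f$ at $x_h$. A *branch* is the sequence of samples indexed by the initial segments of some $h$. The probability that some evaluated sample lies in $S_f$ is $\mathrm{hit}(\mathcal A,f)$.

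Repetition is allowed. Absolute continuity ensures that changing $f$ on a null set has no effect.

**Definition:** Algorithm $\mathcal A$ is *unbiased* if $(gx_h)_h$ has the same law as $(x_h)_h$ for all $g\in G$. A *mutation operator* is a Markov kernel $Q$ such that $\mu(dx)Q(x,dy)$ is $G$-invariant with both marginals $\mu$. A *mutation algorithm* draws its first sample from $\mu$, and each later one by applying a mutation operator, with fresh randomness, to one earlier sample. The operator and the index of the parent may depend on the values seen and on independent coin tosses.

Mutation algorithms are unbiased. By ergodicity, each $x_h$ of an unbiased algorithm has law $\mu$.

**Definition:** The *gain* is
$$
\mathrm{gain}(n)=\sup\frac{\mathrm{hit}(\mathcal A,f)}{p(f)}
$$
over all functions $f$ and unbiased algorithms $\mathcal A$ with budget $n$. Let $T(p)$ be the least budget with which some unbiased algorithm achieves $\mathrm{hit}(\mathcal A,f)\ge1/2$ on some $f$ with $p(f)\le p$. Define $T_{\rm mut}(p)$ likewise for mutation algorithms.

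The gain is nondecreasing, and blind search shows that $\mathrm{gain}(n)\ge n$.

**Definition:** A *joining* of $G$-invariant probability measures is an invariant coupling of them. A *type of order $k$* is an ergodic joining of $k$ copies of $\mu$.

We use two standard facts. A joining of ergodic measures is a mixture of ergodic joinings of the same measures, and distinct ergodic measures are mutually singular. The conditional law of $a$ given $c$ is written $\mathcal L(a\mid c)$.

## 3 Preliminary Results

The first theorem shows that, for amenable groups, bounds on unbiased algorithms apply to all algorithms on any class of functions closed under $G$.

**Theorem** (Symmetrization)**.** *Let $G$ be amenable, either as a discrete group or in the weak topology. For every algorithm $\mathcal A$ and function $f$, there is an unbiased $\mathcal A'$ with the same budget such that*
$$
\mathrm{hit}(\mathcal A',f)\ \ge\ \inf_{g\in G}\mathrm{hit}(\mathcal A,f\circ g).
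$$

Proof: The laws of the algorithms $g\mathcal A=(gx_h)_h$ have marginals with uniformly integrable densities. Their closed convex hull is therefore compact in the topology of convergence on measurable rectangles. The group acts on it continuously and affinely, so there is a fixed point. Finally, $\mathrm{hit}(\cdot,f)$ is continuous and affine, and $\mathrm{hit}(g\mathcal A,f)=\mathrm{hit}(\mathcal A,f\circ g)$. □

Amenability is not assumed in what follows. Replacing $G$ by a countable weakly dense subgroup changes no joining of copies of $\mu$, so we take $G$ to be countable.

**Definition:** A *system* is a probability space, considered modulo null sets and not necessarily standard, with an ergodic measure-preserving action of $G$. A *variable* is an equivariant random element of a standard Borel $G$-space. A *point* is a variable with values in $\mathcal X$ and law $\mu$. Let $\Gamma$ be the group of automorphisms of the measure algebra which commute with $G$, and let $\Gamma_c$ be the stabilizer of the variable $c$. The variables $\sigma c$, for $\sigma\in\Gamma$, are the *conjugates* of $c$.

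A tuple of variables is a variable, and the law of a tuple of points is a type. By ergodicity, two variables with values in the same space are almost surely equal or almost surely different. Any random element $\eta$ of a standard Borel space may be treated as the variable $(\eta\circ g)_{g\in G}$, which has the same stabilizer in $\Gamma$.

The next lemma is the construction of Jónsson (1960), applied to systems.

**Lemma 1.** *There is a system $\Omega$, containing and generated by points, in which*

*(a) variables having the same law are conjugate;*

*(b) every ergodic joining of the laws of finitely many variables is the joint law of some variables.*

Proof: Two systems can be amalgamated over a common factor as follows. Consider the invariant finitely additive probabilities on finite unions of rectangles which have the given marginals and identify the two copies of the factor. They form a compact convex set, which contains the relatively independent joining. The completion of an extreme point is ergodic, because conditioning on an invariant event preserves both the marginals and the identification.

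Build a chain $\Omega_\alpha$, $\alpha<\omega_1$, beginning with $\mathcal X$ and completing unions at limit ordinals. Ergodicity survives such limits, since an invariant function has constant conditional expectation on each earlier stage. Obtain $\Omega_{\alpha+1}$ by transfinitely many amalgamations which do two things.

First, realize each joining in (b) for variables of $\Omega_\alpha$, by amalgamating it with one copy of $\Omega_\alpha$ over each coordinate. Second, extend each isomorphism between factors of $\Omega_\alpha$ so that its domain and range contain $\Omega_\alpha$. This is done by amalgamating with a copy of $\Omega_\alpha$ along the isomorphism, and then treating the inverse likewise. Continue the extensions chosen at earlier stages in the same way.

Every stage is generated by points, and every variable of the union occurs at some stage. The union is therefore as required. □

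Fix $\Omega$. By Lemma 1, every ergodic unbiased algorithm is realized by points of $\Omega$. Conversely, every family of points has an invariant law.

**Definition:** In the *guessing game*, a point $y$ is secret. The player guesses points $x_1,x_2,\dots$, and after guess $t$ is told the type of $(x_1,\dots,x_t,y)$. A deterministic strategy *finds* $y$ if one of its guesses equals $y$. Let $V(n)$ be the supremum, over strategies, of the number of points found within $n$ guesses.

**Theorem** (Guessing)**.** *For every $n$, $\mathrm{gain}(n)=V(n)$. In particular, the gain is an integer or infinite, and it is at least the number of types of order $n$ extending any given type of order $n-1$.*

Proof: To prove $\mathrm{gain}(n)\le V(n)$, fix $f$ and an unbiased $\mathcal A$. By ergodic decomposition we may assume that the $x_h$ are points.

Define a randomized strategy which simulates $\mathcal A$. Having invented values $h=(h_1,\dots,h_{t-1})$, it guesses $x_t=x_h$. It then invents $h_t$ according to the conditional law of $f(x_t)$ given
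$$
f(x_1)=h_1,\ \dots,\ f(x_{t-1})=h_{t-1},\qquad y\in S_f.
$$
The reported type determines that law. Against the secret $y$, the invented values are distributed as the true values conditioned on $y\in S_f$. Summing over the distinct points $y$ among the $x_h$,
$$
\begin{aligned}
\mathrm{hit}(\mathcal A,f)&\le\sum_y\Pr(y\in S_f\text{ and }y\text{ is on the branch taken})\\
&=p(f)\sum_y\Pr(\text{the strategy finds }y)\ \le\ p(f)\,V(n).
\end{aligned}
$$
The last step holds because fixing the coin tosses gives a deterministic strategy. Note for later use that its guesses always form a branch of $\mathcal A$.

Conversely, let a strategy find distinct points $y_1,\dots,y_N$ within $n$ guesses. The *play* of $y_i$ runs up to and including the answer to the guess $y_i$. Only finitely many positions occur in these plays, and the answers occurring at any one position are mutually singular measures. Given $\varepsilon>0$, there is hence a finite partition of $\mathcal X$, and a rule at each position, which names the answer from the cells of $x_1,\dots,x_t,y$. The rule errs with probability at most $\varepsilon$ under each answer occurring there.

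For a cell $S$, let $f_S$ take distinct constant values on the cells, the largest on $S$. Let $\mathcal A_S$ evaluate the strategy's guesses and obtain its answers from the rules, using $S$ in place of the cell of the secret.

Consider the event that $y_i\in S$ and all rules along the play of $y_i$ are correct. On this event $\mathcal A_S$ reproduces that play and hits $S$. For fixed $S$ these events are disjoint, since the answer to the guess $y_i$ distinguishes $y_i$ from every other secret. Therefore
$$
\sum_S\mathrm{hit}(\mathcal A_S,f_S)\ge N(1-n\varepsilon),\qquad\sum_Sp(f_S)=1.
$$
Some cell has ratio at least $N(1-n\varepsilon)$, so $\mathrm{gain}(n)\ge N$.

For the last assertion, guess a tuple of the given type, and then guess a fixed representative of the reported extension. □

**Definition:** A variable $a$ is *algebraic over* $c$ if its $\Gamma_c$-orbit is finite. The set of such variables is $\mathrm{cl}(c)$. Sets of this form are *closed*, and $c$ *generates* $\mathrm{cl}(c)$. Put $\mathrm{cl}(c)\vee\mathrm{cl}(d)=\mathrm{cl}(c,d)$. Conditioning on a closed set means conditioning on the $\sigma$-algebra generated by its members.

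If $a\in\mathrm{cl}(c)$ then $\mathrm{cl}(a)\subset\mathrm{cl}(c)$, because $\Gamma_{c,a}$ has finite index in $\Gamma_c$. The smallest closed set, generated by a constant, is written $\mathrm{cl}(\emptyset)$.

**Lemma 2.**

*(a) $a\in\mathrm{cl}(c)$ if and only if $\mathcal L(a\mid c)$ has atoms. In that case it is uniform on a finite set of constant size.*

*(b) If $\Gamma_c$ fixes $a$, then $a$ is a function of $c$.*

*(c) A variable algebraic over finitely many points is a function of finitely many points.*

Proof: The conditional mass of the value taken by $a$ is $G$-invariant, hence constant. If it is positive, then $\mathcal L(a\mid c)$ is uniform on $m$ values, for some $m$. Every member of $\Gamma_ca$ takes one of these values, and distinct members differ almost surely. Thus the orbit is finite.

Conversely, let the orbit be $\{a_1,\dots,a_k\}$. Adjoin $a'$ with conditional law $\mathcal L(a\mid c)$ given $(c,a_1,\dots,a_k)$. By Lemma 1, almost every ergodic component of the resulting joining is realized in $\Omega$ with $c,a_1,\dots,a_k$ in place, and there $a'\in\Gamma_ca$. Hence $a'\in\{a_1,\dots,a_k\}$ almost surely, and $\mathcal L(a\mid c)$ is carried by at most $k$ atoms. This proves (a), and $k=1$ gives (b).

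For (c), write $a$ as a function of a sequence of points $x_1,x_2,\dots$ which begins with the given ones. The orbits $\Gamma_{x_1,\dots,x_n}a$ decrease and are eventually finite. A member of all of them has the same joint law with the sequence as $a$ has, so it equals $a$. Some orbit is therefore $\{a\}$, and (b) applies. □

**Definition:** A variable is *tame* if $\Gamma$ has finitely many orbits on pairs of its conjugates.

If $a$ is tame, so is every $e\in\mathrm{cl}(a)$, since each conjugate of $a$ extends in only finitely many ways to a conjugate of $(a,e)$.

**Theorem** (Independence)**.** *If $a$ is tame and $C$ is closed, then*
$$
\mathcal L(a\mid C)\ \in\ C\cap\mathrm{cl}(a).
$$
*Moreover, $\mathrm{cl}(a)$ contains only finitely many of the variables $\mathcal L(\sigma a\mid C')$ with $\sigma\in\Gamma$ and $C'$ closed.*

Proof: Choose a bounded Borel map $\Phi$ from the range of $a$ to $\ell^2$ such that $\int\Phi\,d\nu$ determines the probability measure $\nu$. Let $\xi=\Phi(a)\in L^2(\Omega;\ell^2)$. Write $C=\mathrm{cl}(c)$, and let $P_C$ be conditional expectation on $C$. It is the orthogonal projection onto the closure of the vectors with finite $\Gamma_c$-orbit, and it commutes with $\Gamma_c$. The vector $P_C\xi$ and the variable $\mathcal L(a\mid C)$ determine each other.

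Let $W$ be the weak closure of $\Gamma\xi$, which is weakly compact. By tameness, inner products take finitely many values on $\Gamma\xi$. By separate continuity the same holds on $W$. In particular, norms and distances in $W$ take finitely many values.

We first show that for $\eta\in W$, the vector $P_C\eta$ lies in $W$ and has finite $\Gamma_c$-orbit. Take $\eta_0$ of least norm in the weak closure of $\Gamma_c\eta$. The weak closure of $\Gamma_c\eta_0$ then lies on a sphere, where the weak and norm topologies agree. It is thus compact and discrete, hence finite.

It follows that $\eta_0=P_C\eta_0$ lies in the weak closure of $\Gamma_cP_C\eta$. That orbit is totally bounded, since $P_C\eta$ is a limit of vectors with finite orbits. So $\eta_0$ lies in its norm closure. Equivalently, $P_C\eta$ lies in the norm closure of the finite set $\Gamma_c\eta_0\subset W$, which proves the claim.

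Now put $A=\mathrm{cl}(a)$ and $R=P_AP_CP_A$, a positive contraction. The vectors $R^k\xi$ lie in $W$ and converge in norm, so they are eventually constant. Thus $R^k(I-R)\xi=0$ for some $k\ge1$, and self-adjointness gives $R^2\xi=R\xi$. Hence
$$
\|P_AP_C\xi\|^2=\langle R^2\xi,\xi\rangle=\langle R\xi,\xi\rangle=\|P_C\xi\|^2.
$$
Therefore $P_C\xi=P_AP_C\xi$. By the claim, this vector has finite orbit under both $\Gamma_c$ and $\Gamma_a$, which is the first assertion.

For the second, $\Gamma\xi$ consists of finitely many $\Gamma_a$-orbits, and $P_A$ maps each to a finite set. So $P_A\Gamma\xi$ is finite, and by weak continuity it equals $P_AW$. The vectors corresponding to the variables in question lie in $W$ and are fixed by $P_A$, so they belong to this finite set. □

**Lemma 3.** *Let $a$ be tame, let $A=\mathrm{cl}(a)$, and let $C$ be closed.*

*(a) $A\cap C$ is closed and is generated by $\mathcal L(a\mid C)$. Hence $A$ has finitely many closed subsets.*

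*(b) If $e\in A$, then $\mathcal L(e\mid C)=\mathcal L(e\mid A\cap C)\in A\cap C$.*

*(c) If $e,e'\in A$ and $e\in C\vee\mathrm{cl}(e')$, then $e\in(A\cap C)\vee\mathrm{cl}(e')$.*

Proof: Let $w=\mathcal L(a\mid C)\in A\cap C$. Any $e\in A\cap C$ is independent of $a$ given $w$. Thus $\mathcal L(e\mid w)=\mathcal L(e\mid w,a)$ has atoms, and $e\in\mathrm{cl}(w)$. Finiteness follows from the second assertion of the Independence Theorem. Part (b) is the first assertion applied to $e$.

For (c), let $w'=\mathcal L((e,e')\mid C)\in A\cap C$, and take a generator $c$ of $C$ which includes $w'$. Then $\mathcal L(e\mid w',e')=\mathcal L(e\mid c,e')$ has atoms. □

**From here until the Trichotomy Theorem, assume that there are finitely many types of order four.** By the Guessing Theorem this holds whenever $\mathrm{gain}(4)<\infty$. It implies that points and pairs of points are tame.

**Definition:** Let $\mathcal W$ be the set of variables $\mathcal L(x\mid C)$ with $x$ a point and $C$ closed. A closed set is *small* if it lies in $\mathrm{cl}(x)$ for some point $x$. A small set $P$ *covers* a closed set $B$ if $B\subsetneq P$ and no closed set lies strictly between them. The *rank* $r$ is the greatest length of a chain of closed sets $B_0\subsetneq\dots\subsetneq B_r=\mathrm{cl}(x)$, for a point $x$.

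The rank is finite by Lemma 3, and positive because $\mu$ is atomless. The small sets are exactly the closures of members of $\mathcal W$. Fix $K$ bounding both the number of closed subsets of $\mathrm{cl}(x,y)$ and the size of $\mathcal W\cap\mathrm{cl}(x)$, for all points $x,y$.

**Lemma 4.** *Let $P_1$ cover $B_1$, let $P_2$ cover $B_2$, and let the closed set $C$ contain $B_1$ and $B_2$. If $P_1\not\subset C$ and $P_1\subset C\vee P_2$, then $P_2\subset C\vee P_1$.*

Proof: Let $e_i$ generate $P_i$. If the conclusion fails, then $P_2\cap(C\vee P_1)=B_2$, so $\mathcal L(e_2\mid C\vee P_1)\in C$. Include this variable in a generator $c$ of $C$. Then $e_1$ and $e_2$ are independent given $c$. Hence $\mathcal L(e_1\mid c)=\mathcal L(e_1\mid c,e_2)$ has atoms, contradicting $P_1\not\subset C$. □

**Lemma 5.** *Every small set $B$ has a generator $b$ such that $\{v\in\mathcal W:\mathrm{cl}(v)\text{ covers }B\}$ splits into finitely many $\Gamma_b$-orbits $E$, each with the following properties.*

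*(a) There is a Borel function $u$ such that, for $v\in E$, the number $u(b,v)$ is uniform on $[0,1]$ and independent of every closed $C\supset B$ with $v\notin C$.*

*(b) If $\mathrm{cl}(c)\supset B$ contains neither of $v,v'\in E$, then some element of $\Gamma_{b,c}$ takes $v$ to $v'$.*

*(c) For $v\in E$ and any generator $b'$ of $B$, the $\Gamma_{b'}$-orbit of $\mathrm{cl}(v)$ is infinite.*

Proof: Start with any generator $b_0$. The points $x$ with $B\subset\mathrm{cl}(x)$ form at most $K$ orbits under $\Gamma_{b_0}$, since $\mathcal L(x\mid B)\in\mathcal W\cap B$ determines the law of $(x,b_0)$. So the variables $v$ in question form finitely many $\Gamma_{b_0}$-orbits. The variables $\mathcal L(v\mid B)$ lie in $B$ and are therefore finite in number. Append them to $b_0$ to obtain $b$.

The subgroup $\Gamma_b$ has finite index in $\Gamma_{b_0}$, so there are still finitely many orbits. On each orbit $E$, the variable $w=\mathcal L(v\mid B)$ is one and the same function of $b$. It is atomless, since otherwise $v\in\mathrm{cl}(w)\subset B$.

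If $C\supset B$ and $v\notin C$, then $\mathrm{cl}(v)\cap C=B$, and so $\mathcal L(v\mid C)=w$. For (a), embed the range of $v$ in $\mathbb R$ and let $u$ be the distribution function of $w$ evaluated at $v$. For (b), note that $(b,c,v)$ and $(b,c,v')$ have the same law.

If (c) failed, a subgroup of finite index in $\Gamma_{b'}$ would permute the finite set $\mathcal W\cap\mathrm{cl}(v)$. That would give $v\in B$. □

**Definition:** The orbits $E$ of Lemma 5 are the *families over $B$*. By Lemma 4, closure over $B$ makes each family a matroid, so independence and dimension have their usual meanings. Members with equal closures are *parallel*. A family is *free* if every finite set of pairwise non-parallel members is independent.

There are finitely many small sets up to conjugacy. Choosing their generators accordingly, the number of families over a small set is bounded.

**Theorem** (Counting)**.** *Inside the closure of $n$ points, a small set has at most $N(n)$ covers, where $N(n)=2^{O(n)}$. If all families are free, then $N(n)=O(n)$. Moreover, every family has infinite dimension, and the closure of $k$ of its members contains at most $K(4K^2)^k$ members.*

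Proof: Fix a family $E$ over $B$, and let $C=\mathrm{cl}(x_1,\dots,x_n)\supset B$. We first show that $E\cap C$ has dimension at most $rn$.

Concatenate maximal chains of closed subsets of $\mathrm{cl}(x_1),\dots,\mathrm{cl}(x_n)$. This gives $P_1,\dots,P_s$, with $s\le rn$, such that each $P_j$ covers a subset of
$$
C_{j-1}=B\vee P_1\vee\dots\vee P_{j-1},
$$
and $C_s=C$. Suppose $v_1,\dots,v_k\in E$ are independent over $C_{j-1}$, meaning that each lies outside the join of $C_{j-1}$ with its predecessors. If they are not independent over $C_j$, let $v_i$ be the first to fail. Lemma 4 gives $P_j\subset C_{j-1}\vee\mathrm{cl}(v_1,\dots,v_i)$, so deleting $v_i$ leaves a sequence independent over $C_j$. Each step thus loses at most one member. No member of $C$ is independent over $C_s$, so the dimension is at most $s$.

If $E$ is free, it follows that $E$ supplies at most $rn$ covers in $C$.

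In general, let $M_k$ be the supremum of the number of parallel classes in the closure of $k$ independent members of $E$. Then $M_1=1$ and $M_2\le K$. For $k\ge3$, take independent $v_1,\dots,v_k$ and put $J=\mathrm{cl}(v_1,\dots,v_{k-1})$. Consider $v\in E$ which lies in $J\vee\mathrm{cl}(v_k)$, is not in $J$, and is not parallel to $v_k$. Put
$$
L=\mathrm{cl}(v_k,v),\qquad D=L\cap J.
$$
The set $L$ lies in the closure of two points, so Lemma 3(c) gives $L=D\vee\mathrm{cl}(v_k)$.

Since $v_1,v_2,v_k$ are independent and $E\cap L$ has dimension two, $v_i\notin D$ for some $i\in\{1,2\}$. Also $v_k\notin D$. By Lemma 5(b), some $\sigma\in\Gamma_b$ preserves $D$ and takes $v_k$ to $v_i$. Then
$$
D\ \subset\ \mathrm{cl}(v_i,\sigma v)\ =\ \sigma L\ =\ D\vee\mathrm{cl}(v_i)\ \subset\ J.
$$
So $D$ is a closed subset of one of at most $2M_{k-1}$ sets $\mathrm{cl}(v_i,v')$ with $v'\in E\cap J$. There are at most $2KM_{k-1}$ choices of $D$. Each determines $L$, and so leaves at most $K$ choices of $\mathrm{cl}(v)$. Hence
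$$
M_k\ \le\ M_{k-1}+1+2K^2M_{k-1}\ \le\ 4K^2M_{k-1}.
$$
Thus $E$ supplies at most $(4K^2)^{rn}$ covers in $C$. Summing over the families over $B$ gives the bounds on $N(n)$.

Finally, each parallel class has at most $K$ members. There are infinitely many classes by Lemma 5(c), so the dimension of $E$ is infinite. □

## 4 Free Lunches

The guesses can uncover a larger part of $\mathrm{cl}(y)$ at most $r$ times, and between those times the answers are predictable. This bounds the gain.

**Theorem** (Upper Bound)**.** *Assume there are finitely many types of order four. Then $\mathrm{gain}(n)=O(N(n)^r)$. In particular, there are finitely many types of every order. Moreover, every mutation algorithm with budget $n$ satisfies $\mathrm{hit}(\mathcal A,f)=O(n^r)\,p(f)$, uniformly in $\mathcal A$ and $f$.*

Proof: Fix a strategy, and a secret $y$ which it finds within $n$ guesses. Put $C_t=\mathrm{cl}(x_1,\dots,x_t)$. The sets $\mathrm{cl}(y)\cap C_t$ increase from $\mathrm{cl}(\emptyset)$ to $\mathrm{cl}(y)$. Refine them to a chain of covers $B_0\subsetneq\dots\subsetneq B_s$, where $s\le r$.

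For each $j$, list the covers of $B_j$ in the order in which they become contained in $C_t$, breaking ties by a fixed well-ordering. As $t$ increases, the list grows only at its end. The *code* of $y$ records $s$ together with

- the position of $B_{j+1}$ in the list for $B_j$, for each $j<s$;
- the position of $\mathcal L(y\mid B_j)$ in a fixed enumeration of $\mathcal W\cap B_j$, for each $j\le s$.

There are at most $(r+1)K^{r+1}N(n)^r$ codes.

The code determines the play. Given $x_1,\dots,x_t$, the recorded positions identify in turn those $B_j$ which lie in $C_t$. The last of these is $\mathrm{cl}(y)\cap C_t$. By Lemma 3(b), the code then gives $\mathcal L(y\mid C_t)$. That determines the answer, and hence the next guess. Since an answer says whether the guess equals $y$, the code determines $y$. The Guessing Theorem now gives the first two assertions.

Next let $\mathcal A$ be a mutation algorithm. Fix its coin tosses, and realize a typical ergodic component by points. We claim that for every branch $x_1,\dots,x_l=y$ and every $t$ with $1\le t\le l$,
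$$
\mathrm{cl}(y)\cap C_t\ \subset\ \mathrm{cl}(x),\tag{$*$}
$$
where $x$ is the latest ancestor of $y$, possibly $y$ itself, among $c=(x_1,\dots,x_t)$.

Before decomposition, $y$ and $c$ are independent given $x$. Their law is therefore a finite mixture of relatively independent joinings of types over $x$. There are finitely many types of each order, so the type of $(c,y)$ in our component occurs with positive weight in one of these joinings. It is thus absolutely continuous with respect to the relatively independent joining $\lambda$ of its own marginals on $c$ and on $(x,y)$.

Let $v$ generate $\mathrm{cl}(y)\cap C_t$. Let $F_1(x,y)$ and $F_2(c)$ be the finite sets carrying $\mathcal L(v\mid x,y)$ and $\mathcal L(v\mid c)$. They meet almost surely, since both contain $v$. If $\mathcal L(v\mid x)$ were atomless, then given $x$ the set $F_1$ would contain each fixed value with probability zero. The two sets would then be disjoint $\lambda$-almost surely, a contradiction. So $v\in\mathrm{cl}(x)$, proving $(*)$.

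The strategies obtained from $\mathcal A$ in the Guessing Theorem guess along branches. By $(*)$, their codes need only list covers contained in the closure of a single guess. There are at most $Kn$ of those, so the count above applies with $Kn$ in place of $N(n)$. □

**Theorem** (Hill Climbing)**.** *If there are finitely many types of order four, then $T_{\rm mut}(p)=O(p^{-1/r})$.*

Proof: Take a longest chain $B_0\subsetneq\dots\subsetneq B_r=\mathrm{cl}(x)$. By Lemma 5(a), each $B_j$ with $j\ge1$ has a generator $e_j$, and a function $u_j$ of $e_j$, such that $u_j$ is uniform on $[0,1]$ and independent of $B_{j-1}$. The $u_j$ are therefore independent.

For $0<\theta<1$, let $\ell$ be the largest $j$ such that $u_1,\dots,u_j\le\theta$. It is a function of $(e_1,\dots,e_r)$, whose $\Gamma_x$-orbit has a finite size $m$ not depending on $\theta$. By Lemma 2(b), the maximum of the $\Gamma_x$-conjugates of $\ell$ has the form $f(x)$. Its largest value is $r$, and
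$$
\theta^r\le p(f)\le m\theta^r.
$$
The conjugates have the same conditional law given $x$, so $\Pr(\ell\ge j\mid x)\ge1/m$ where $f(x)=j$.

Fix $j<r$. Since $\mathrm{cl}(x)$ has finitely many closed subsets, Lemma 5(c) gives $\sigma\in\Gamma$ fixing $e_1,\dots,e_j$ with $\sigma B_{j+1}\not\subset\mathrm{cl}(x)$. Applying Lemma 5(a) to $\sigma^{-1}\mathrm{cl}(x)$ shows that $\sigma u_{j+1}$ is independent of $\mathrm{cl}(x)$. Since $f(\sigma x)\ge\sigma\ell$,
$$
\Pr\big(f(\sigma x)>j\mid x\big)\ \ge\ \theta\,\Pr(\ell\ge j\mid x)\ \ge\ \theta/m\qquad\text{where }f(x)=j.
$$
Let $Q_j=\mathcal L(\sigma x\mid x)$, which is a mutation operator.

The algorithm keeps its best sample and applies $Q_j$ to it while its value is $j$. It reaches $S_f$ after at most $1+rm/\theta$ evaluations in expectation. Take $\theta=(p/m)^{1/r}$ and apply Markov's inequality. □

**Theorem** (Recombination)**.** *If there are finitely many types of order four and some family is not free, then $T(p)=O(\log(1/p))$.*

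Proof: Let $E$ be such a family over $B=\mathrm{cl}(b)$. It contains a minimal dependent set of size $l+2$, for some $l\ge1$. By Lemma 5(b), independent sequences of equal length are conjugate under $\Gamma_b$. Hence every independent set of $l+1$ members extends to a minimal dependent set of size $l+2$.

*Many candidates.* Given $k\ge2$, choose $v_0\in E$ and $l$-tuples $d_1,\dots,d_k$ from $E$, all together independent. Define
$$
D_j(v)=E\cap\mathrm{cl}(v,d_j),\qquad E_0=\{v_0\},\qquad E_j=\bigcup_{v\in E_{j-1}}D_j(v).
$$
By the Counting Theorem, the sets $D_j(v)$ have size bounded independently of $k$.

For $v\in E_{j-1}$, choose $v'\in D_j(v)$ which completes $(v,d_j)$ to a minimal dependent set. Then $v'$ is not parallel to $v$, and $\mathrm{cl}(v',d_j)=\mathrm{cl}(v,d_j)$. If $v,z\in E_{j-1}$ are not parallel, then $(v,z,d_j)$ is independent, so $v,v',z,z'$ are pairwise non-parallel. The number of parallel classes therefore at least doubles at each stage, and $E_k$ meets at least $2^k$ of them.

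Put $\theta=4\cdot2^{-k}$ and $U_v=\{u(b,v)\le\theta\}$. By Lemma 5(a), these events have probability $\theta$, and are pairwise independent for non-parallel members. By Chebyshev's inequality, some $U_v$ with $v\in E_k$ occurs with probability at least $3/4$.

*The target.* Choose a point $x$ with $v_0\in\mathrm{cl}(x)$, and let $m$ be the size of the $\Gamma_x$-orbit of $(b,v_0)$. Both can be fixed independently of $k$. By Lemma 2(b), the union of the $\Gamma_x$-conjugates of $U_{v_0}$ is an event $\{x\in S\}$, with $0<\mu(S)\le m\theta$. For each $v\in E_k$, choose $\sigma\in\Gamma_b$ with $\sigma v_0=v$, and put $x_v=\sigma x$. Then $U_v$ implies $x_v\in S$.

*The search.* For $v\in E_j$, define events $Z_j(v)$ by
$$
Z_k(v)=U_v,\qquad Z_{j-1}(v)=\bigcup_{v'\in D_j(v)}Z_j(v').
$$
The event $Z_j(v)$ is fixed by the stabilizer of $(b,v,d_1,\dots,d_k)$, and so is determined by those variables. By Lemma 2(c) and conjugacy, $b$ and each member of $E$ are functions of a bounded number of points. Say that those points *name* the variable.

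Suppose for the moment that the algorithm can see the positions of its samples. It samples points naming $b,d_1,\dots,d_k$ and starts at $v=v_0$. At stage $j=1,\dots,k$, it samples points naming all members of $D_j(v)$, and moves to a member for which $Z_j$ holds, if there is one. Finally it samples $x_v$. This takes $O(k)$ samples. It ends in $S$ whenever $Z_0(v_0)$ occurs, which has probability at least $3/4$.

Only finitely many events are consulted. Choose a finite partition refining $\{S,\mathcal X\setminus S\}$ so fine that all of them can be decided from the cells of the naming points, with total error probability at most $1/4$. Let $f$ take distinct values on the cells outside $S$, and a common larger value on $S$. Until $S$ is hit, the values of $f$ reveal the cells. The procedure is therefore an algorithm with $\mathrm{hit}\ge1/2$, and it is unbiased because its samples are points of $\Omega$. Since $p(f)\le4m2^{-k}$, the theorem follows. □

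We now drop the assumption on types of order four.

**Theorem** (Trichotomy)**.** *Let $G$ be an ergodic group of measure-preserving transformations of an atomless standard probability space. For finite-valued functions and unbiased algorithms, exactly one of the following holds, with asymptotics as $n\to\infty$ and $p\to0$.*

1. *For some integer $r\ge1$,*
$$
\mathrm{gain}(n)=\Theta(n^r),\qquad T(p)=\Theta(p^{-1/r}),\qquad T_{\rm mut}(p)=\Theta(p^{-1/r}).
$$
2. *For some integer $r\ge1$,*
$$
\mathrm{gain}(n)=2^{\Theta(n)},\qquad T(p)=\Theta(\log(1/p)),\qquad T_{\rm mut}(p)=\Theta(p^{-1/r}).
$$
3. *$\mathrm{gain}(4)=\infty$.*

*If $G$ is amenable, then every algorithm with budget $n$, unbiased or not, satisfies*
$$
\inf_{g\in G}\mathrm{hit}(\mathcal A,f\circ g)\ \le\ \mathrm{gain}(n)\,p(f).
$$

Proof: Suppose $\mathrm{gain}(4)<\infty$. Then there are finitely many types of order four; let $r$ be the rank. The Upper Bound and Hill Climbing Theorems give $T_{\rm mut}(p)=\Theta(p^{-1/r})$. By definition,
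$$
\mathrm{gain}(T(p))\ \ge\ \frac1{2p},
$$
so an upper bound on either $\mathrm{gain}$ or $T$ yields a lower bound on the other.

If all families are free, then $\mathrm{gain}(n)=O(n^r)$ and $T(p)\le T_{\rm mut}(p)=O(p^{-1/r})$. This is case 1. Otherwise $\mathrm{gain}(n)=2^{O(n)}$, and $T(p)=O(\log(1/p))$ by the Recombination Theorem. This is case 2. The last assertion follows from the Symmetrization Theorem. □

## 5 Discussion

All three cases occur for amenable groups, and so does every exponent in case 1.

Let a member of $\mathcal X$ consist of $r$ genes, each an infinite string of fair bits. Let $G$ re-encode the genes separately, by permuting their $k$-bit prefixes for arbitrary $k$. By ergodicity, a type decides which samples share which genes. Different genes have different prefixes with probability tending to one, and $G$ is transitive on tuples of prefixes with a given pattern of equalities. So the pattern determines the type.

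An answer in the guessing game therefore says only which genes are right. A secret that is found is determined by the $r$ times at which its genes are first right. Keeping the right genes and replacing the others by fresh ones realizes every choice of those times. Hence
$$
\mathrm{gain}(n)=n^r.
$$
For $r=1$, distinct samples of an ergodic unbiased algorithm are independent, and this is NFL.

Next let $\mathcal X=\mathbb F_2^{\mathbb N}$, and let $G$ consist of the invertible affine maps on finite prefixes. By the same reasoning, a type is determined by which sums of an even number of samples vanish. There are finitely many types of order four. The $2^{n-2}$ odd sums of $n-1$ independent points have distinct types over those points, so case 2 holds. There are only two types of order two, so mutation can only repeat a sample or draw a blind one, and it needs $\Theta(1/p)$ evaluations. Operators with several parents reduce this to $\Theta(\log(1/p))$ on suitable functions.

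Finally, let $G$ be the rotations of a circle. Every fixed offset between two samples is a type, so $\mathrm{gain}(2)=\infty$.

Rowe et al. (2009) set probability aside in order to expose the symmetries behind NFL. For partial symmetries, an invariant probability turns out to be a strong constraint. Conditional expectations are orthogonal projections, and that fact, through the Independence Theorem, is what forces the integer exponents and the gap below exponential growth.

The results have limits. The functions which attain the bounds are constructed for the purpose, their number of values grows as $p\to0$, and no claim is made about computability. The comparison between mutation and recombination is between their best cases. We prove nothing about finite domains.

Two questions remain. We do not know whether four can be replaced by three in case 3. More importantly, case 3 contains every group with infinitely many types of order two, and an infinite gain does not tell us how long it takes to succeed with constant probability. We have not determined which orders of growth $T(p)$ can have there.

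## References

Alabert, A., Berti, A., Caballero, R., and Ferrante, M. (2015). No-free-lunch theorems in the continuum. *Theoretical Computer Science*, 600:98–106.

Auger, A. and Teytaud, O. (2010). Continuous lunches are free plus the design of optimal optimization algorithms. *Algorithmica*, 57(1):121–146.

Ben Yaacov, I., Ibarlucía, T., and Tsankov, T. (2018). Eberlein oligomorphic groups. *Transactions of the American Mathematical Society*, 370(3):2181–2209.

Bhaskar, S. (2021). Thicket density. *Journal of Symbolic Logic*, 86(1):110–127.

Cherlin, G., Harrington, L., and Lachlan, A. H. (1985). $\aleph_0$-categorical, $\aleph_0$-stable structures. *Annals of Pure and Applied Logic*, 28(2):103–135.

Cherlin, G. and Hrushovski, E. (2003). *Finite Structures with Few Types*. Princeton University Press.

Chevalier, A. and Hrushovski, E. (2021). Piecewise interpretable Hilbert spaces. arXiv:2110.05142.

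Doerr, B., Doerr, C., Spöhel, R., and Thomas, H. (2016). Playing Mastermind with many colors. *Journal of the ACM*, 63(5).

Glasner, E. (2003). *Ergodic Theory via Joinings*. American Mathematical Society.

Jahel, C. and Tsankov, T. (2022). Invariant measures on products and on the space of linear orders. *Journal de l'École polytechnique, Mathématiques*, 9:155–176.

Jónsson, B. (1960). Homogeneous universal relational systems. *Mathematica Scandinavica*, 8:137–142.

King, J. L. (1992). Ergodic properties where order 4 implies infinite order. *Israel Journal of Mathematics*, 80:65–86.

Lehre, P. K. and Witt, C. (2012). Black-box search by unbiased variation. *Algorithmica*, 64(4):623–642.

Rowe, J. E. and Vose, M. D. (2011). Unbiased black box search algorithms. In *Proceedings of GECCO 2011*, pages 2035–2042. ACM Press.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting no free lunch. *Evolutionary Computation*, 17(1):117–129.

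Schumacher, C., Vose, M. D., and Whitley, L. D. (2001). The no free lunch and problem description length. In *Proceedings of GECCO 2001*, pages 565–570. Morgan Kaufmann.

Tsankov, T. (2012). Unitary representations of oligomorphic groups. *Geometric and Functional Analysis*, 22(2):528–555.

Vose, M. D. (2015). Continuous lunches are not free. arXiv:1507.00581.

Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.
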